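# Where the Coverage Goes: The Slow Drift of Prediction Sets under Online Conformal Robustness Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Conformal Robustness Control (OCRC) trains a prediction set only through the decision and the certificate that the set induces. We ask what happens to the set after these two have converged. For ellipsoids, the portfolio loss and i.i.d. outcomes, we prove that with a small constant step size $\eta$ the set follows a deterministic flow on the scale of $\eta^{-2}$ rounds. In every dimension an explicit measure of size strictly increases along this flow, so the set never settles. We then solve the flow for a large penalty, for general smooth laws in the plane and for a class containing one-factor Gaussian models in all dimensions. The sign of one number, created by the noise of the external threshold, determines the outcome. Coverage reaches zero in finite time, or decays at least as fast as an explicit power, or converges to the probability of an explicit parabolic region. For Gaussian outcomes the sign records whether the optimal portfolio has a smaller expected loss than the equally weighted one.

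## 1 Introduction

Conditional robust optimization minimizes the worst loss over a prediction set and reports that loss as a certificate (Chenreddy et al., 2022). A set with coverage $1-\alpha$ gives a certificate that fails with probability at most $\alpha$. Robustness control constrains the failure probability directly and leaves coverage free (Hu et al., 2026). Its online form, OCRC (Anonymous, 2026), takes gradient steps on the set while an external threshold tracks the violation rate.

In the stationary experiment of that paper, the violation rate and the certificate level off, but coverage keeps falling slowly. The authors point out that nothing in the method holds coverage in place. This explains why coverage is free to move. We ask what moves it, and where it ends up.

A convergence analysis of the objective cannot answer this. In the covariate-free problem, a manifold of dimension $n(n+1)/2$ of ellipsoids in $\mathbb R^n$ induces the same decision and certificate. The expected gradient vanishes on all of it. Motion along it comes from second-order effects of the noise, which we compute.

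Our contributions are the following.

1. We prove that the set follows a deterministic flow while the decision, certificate and threshold stay fixed (Theorem 1).
2. We find a size functional that strictly increases, whatever the outcome law and tuning. The flow has no rest point and no periodic orbit (Theorem 2).
3. We make the flow explicit for a large penalty (Theorem 3). Under an alignment condition that always holds in the plane, we determine the limiting coverage (Theorem 4).

We treat the model without covariates. We therefore do not claim to reproduce the published curve, whose experiment has covariates.

## 2 Related Works

**Learning uncertainty sets.** Wang et al. (2023), Chenreddy & Delage (2024) and Yeh et al. (2024) train uncertainty sets by differentiating through a robust problem. Hu et al. (2026) replace the coverage constraint by a robustness constraint. Anonymous (2026) adds a threshold updated as in Gibbs & Candès (2021) and bounds violations and gradient norms. Those bounds do not distinguish between sets that induce the same decision and certificate. An experiment in arXiv:2612.18873 finds that training on the task loss drives a Wasserstein radius toward zero. There the loss rewards shrinking, whereas here it is constant along the motion.

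**Noise-induced drift.** Katzenberger (1991) developed limit theorems for processes held near a manifold by a strong drift. Blanc et al. (2020), Damian et al. (2021) and Li et al. (2022) studied such motion for stochastic gradient descent. The time scale $\eta^{-2}$ comes from this literature, and our averaging argument is the perturbed test function method (Kushner & Yin, 2003). Identity (10) below is a fluctuation–dissipation relation in the sense of Yaida (2019).

Under label noise, the slow motion is gradient descent on the trace of the Hessian. OCRC is a descent–ascent system whose noise lacks this structure, and the resulting extra term decides the outcome. What is new here is the monotone functional, the explicit flow and its solution. The functional resembles the growing weight norm of scale-invariant networks (Arora et al., 2019), although the OCRC loss is not scale invariant.

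## 3 Robustness Control Near Equilibrium

### 3.1 Problem Setup

Let $n\ge2$, let $\mathcal Z$ be the probability simplex in $\mathbb R^n$, and let the loss be $y^\top z$. The parameter is $\theta=(\mu,L)$, with $L$ an invertible $n\times n$ matrix and $\Sigma=LL^\top$. Put
$$\mathcal U_\theta=\{\mu+L\xi:|\xi|\le1\},\qquad r_\theta=\min_{z\in\mathcal Z}\big\{\mu^\top z+\sqrt{z^\top\Sigma z}\big\},$$
and let $z_\theta$ be the unique minimizer. The coverage of $\theta$ is $\mathbb P(Y\in\mathcal U_\theta)$.

Let $H$ be a Lipschitz distribution function with all moments finite. Write $H_\sigma=H(\cdot/\sigma)$ and $H_0=\mathbf 1\{\cdot>0\}$. We study OCRC with constant step sizes and without projection of $\theta$. With a projection, the results apply until it becomes active.

> **Algorithm 1: one round of OCRC** (Anonymous, 2026)
>
> **Input:** level $\alpha\in(0,1)$, penalty $\kappa$, smoothing $\sigma\ge0$, step size $\eta$, ratio $\gamma_0>0$.
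>
> 1. Deploy $z_\theta$ and the certificate $r_\theta+q$. Observe $Y$.
> 2. Set $V=Y^\top z_\theta-r_\theta$, $\ I=H_\sigma(V)-H_\sigma(V-q)$ and $\pi=\gamma_0\kappa\{H_\sigma(V-q)-\alpha\}$.
> 3. Update $\theta\leftarrow\theta-\eta\{\nabla_\theta r_\theta+\kappa I\,\nabla_\theta V\}$ and $q\leftarrow(q+\eta\pi)_+$.

### 3.2 Coordinates for the prediction set

Suppose that $z=z_\theta$ has positive entries, and write $r=r_\theta$. Define
$$e=z/|z|,\quad s=\sqrt{e^\top\Sigma e},\quad m=\Sigma e/s=se+\ell,\quad S=\Sigma-mm^\top .$$
Then $\ell\perp e$ and $Se=0$. The matrix $S$ is positive definite on $e^\perp$, and $S^{-1}$ denotes its inverse there. The optimality condition for $z$ is $\mu+m=r\mathbf 1$. Hence, with $y_\perp\perp e$,
$$\mathcal U_\theta=\Big\{r\mathbf 1+y_0e+y_\perp:\ \big(1+\tfrac{y_0}{s}\big)^2+\big(y_\perp-\tfrac{y_0}{s}\ell\big)^\top S^{-1}\big(y_\perp-\tfrac{y_0}{s}\ell\big)\le1\Big\}.\tag{1}$$
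Thus $2s$ is the thickness of the set, $\ell$ is its shear, and $S$ describes its central section.

Fix a reference triple $(z_*,r_*,q_*)$ with $z_*$ interior and $q_*>0$. Put
$$c=|z_*|\mathbf 1=e_*+\tau,\qquad \rho=(r-r_*)/|z_*|.$$
Here $\tau\perp e_*$, and $\tau=0$ exactly when $z_*=\mathbf 1/n$. The gradient in Algorithm 1 is the differential $g^\top de+g_0\,d\rho$, where
$$g=\kappa I\,|z|\,\{Y-(Y^\top z)\mathbf 1\}\in e^\perp,\qquad g_0=|z_*|(1-\kappa I).$$
We call the triple an *equilibrium* if $g$, $g_0$ and $\pi$ have mean zero there. Every $\Sigma\succ0$ induces $(z_*,r_*)$ for exactly one center $\mu$. These ellipsoids form a manifold $\mathcal M$, parameterized by $\Sigma$.

The analysis rests on an exact recursion. Write $[X]_{\rm s}=X+X^\top$ and
$$A=\Sigma+(\mu-r_*\mathbf 1)(\mu-r_*\mathbf 1)^\top.$$

**Lemma 1.** *Let $\omega$ be the unique vector with $S\omega=sg$ and $c^\top\omega=-g_0$. One round of Algorithm 1 gives $\Delta\mu=\eta\omega$ and*
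$$\Delta A=\eta\,[\rho\,\omega c^\top+eg^\top]_{\rm s}+\eta^2\{2\omega\omega^\top+(g^\top S^{-1}g)\,ee^\top\}.\tag{2}$$

## 4 Theoretical Results

**Assumption 1.** *The outcomes are i.i.d. with a Schwartz density.*

This includes Gaussian laws and smooth compactly supported densities.

Fix an equilibrium and let $C=\mathbb E gg^\top$ there. This matrix is positive definite on $e_*^\perp$, because $\kappa\,\mathbb EI=1$ and $Y$ has a density. At a point of $\mathcal M$, the increments to first order in $\eta$ are (Appendix A.2)
$$\Delta\rho=-2\eta(g_0+\lambda^\top g),\qquad \Delta e=-\eta Gg+\lambda\,\Delta\rho,\qquad \Delta q=\eta\pi,\tag{3}$$
where $\lambda=sS^{-1}\tau$ and $G=S^{-1}+2s^2S^{-2}$.

Divide (3) by $\eta$. Let $\mathcal A(\Sigma)$ be the Jacobian of its mean in $(e,\rho,q)$, and let $\mathcal N(\Sigma)$ be its covariance. Let $\mathcal O$ be the open set of $\Sigma\succ0$ at which the equilibrium is stable, meaning that $\mathcal A$ is Hurwitz. On $\mathcal O$, define $\Gamma$ by
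$$\mathcal A\Gamma+\Gamma\mathcal A^\top+\mathcal N=0 .$$
Finally, let $h(\Sigma)\in e_*^\perp$ be the covariance of $\rho$ with the linearization of $\mathbb Eg$, when the deviations of $(e,\rho,q)$ have covariance $\Gamma$.

**Theorem 1.** *Under Assumption 1 there is a smooth vector field on $\mathcal O$ with the following property. Let $\Sigma(t)$, $0\le t<T_*$, be its maximal solution from $\Sigma_0\in\mathcal O$. Start Algorithm 1 at the point $\Sigma_0$ of $\mathcal M$, with $q=q_*$. For every $T<T_*$, as $\eta\to0$,*
$$\max_{i\le T/\eta^2}\big\{|\Sigma_i-\Sigma(\eta^2i)|+|z_i-z_*|+|r_i-r_*|+|q_i-q_*|\big\}\to0$$
*in probability. Along the flow, the size $a=\operatorname{tr}S+2|\ell|^2+4s^2$ and the half-thickness $s$ satisfy*
$$\dot a=\operatorname{tr}(S^{-1}C),\qquad \dot s=-\tfrac12\big\{s\operatorname{tr}(S^{-2}C)+\tau^\top S^{-1}h\big\}.\tag{4}$$

The first identity involves neither the Hessian of the objective nor the dynamics of the threshold. Write $\operatorname{cvg}(t)$ for the coverage along the flow. By continuity, it is the limit of the coverage of the iterates.

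**Theorem 2.** *For all $t<T_*$,*
$$4\operatorname{tr}\Sigma(t)\ \ge\ a(t)\ \ge\ \sqrt{a(0)^2+2t\operatorname{tr}C}.$$
*Every trajectory therefore leaves every compact subset of $\mathcal O$. If $z_*=\mathbf 1/n$ and $\bar f$ bounds the density of $e_*^\top Y$, then*
$$\operatorname{cvg}(t)\le2\bar f\,s(0)\big\{1+2t\operatorname{tr}C/a(0)^2\big\}^{-1/4}.$$
*If the coordinates of $Y$ are also exchangeable, the exponent improves to $-(n-1)/4$.*

**Remark 1.** These two theorems use little that is specific to OCRC. Apart from regularity and stability, they need only that the training loss depends on the ellipsoid through $(z_\theta,r_\theta)$.

When $\tau\ne0$, the thickness depends on $h$. We compute $h$ for $\kappa\to\infty$, the regime in which the OCRC objective recovers the constrained problem. Define
$$b(e,r)=\mathbb E[\,Y-r\mathbf 1\mid e^\top(Y-r\mathbf 1)=0\,].$$

**Assumption 2.** *There are an interior decision $z_\circ$, with direction $e_\circ$, and a number $r_\circ$ such that $\mathbb P(Y^\top z_\circ>r_\circ)=\alpha$. The density $f$ of $e_\circ^\top(Y-r_\circ\mathbf 1)$ at zero is positive. At $(e_\circ,r_\circ)$ we have $b=0$, and $K=\partial_eb$ is positive definite on $e_\circ^\perp$.*

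The gradient of the violation probability in $e$ is the density times $b$ (compare Gouriéroux et al., 2000). So the assumption says that $z_\circ$ is a nondegenerate local minimizer of the smallest valid certificate.

Take $\sigma=\sigma_0/\kappa$ with $\sigma_0\ge0$ fixed. With $\tau$ now computed at $z_\circ$, and $\hat q_\circ=|z_\circ|/f$, define
$$k=|z_\circ|\,\partial_rb(e_\circ,r_\circ),\qquad \nu=\frac{\alpha(1-\alpha)}f,\qquad \chi=-\nu\,\tau^\top k,$$
$$\vartheta=\frac1{\hat q_\circ}\int\{H_{\sigma_0}(v)-H_{\sigma_0}(v-\hat q_\circ)\}^2dv,\qquad C_\circ=\vartheta\operatorname{Cov}(Y\mid Y^\top z_\circ=r_\circ).$$
Here $0<\vartheta\le1$, and $\vartheta=1$ without smoothing.

**Theorem 3.** *Under Assumptions 1 and 2, for large $\kappa$ there are equilibria converging to $(z_\circ,r_\circ,0)$, and $\mathcal O$ contains any given compact set of positive definite matrices. The vector field of Theorem 1, divided by $\kappa|z_\circ|^2$, converges locally uniformly to a smooth field that does not depend on $\gamma_0$. The limit flow satisfies (4) with*
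$$C=C_\circ,\qquad h=\nu\,(k+sKS^{-1}\tau).\tag{5}$$

Let $T_\circ$ be the lifetime of the limit flow. By Gronwall's inequality, this flow describes round $t/(\kappa|z_\circ|^2\eta^2)$ of the algorithm when first $\eta\to0$ and then $\kappa\to\infty$. The convergence is uniform on compact subsets of $[0,T_\circ)$.

**Assumption 3.** *There is an orthonormal basis $e_1,\dots,e_{n-1}$ of $e_\circ^\perp$ in which $C_\circ$, $K$ and $S(0)$ are diagonal, and $\tau$, $k$ and $\ell(0)$ are multiples of $e_1$.*

This always holds for $n=2$. Section 5 gives examples in every dimension. Write $C_j$ and $K_j$ for the diagonal entries, and $\tau=\tau_1e_1$.

**Theorem 4.** *Under Assumptions 1–3, the limit flow behaves as follows.*

*(a) If $\chi<0$, then*
$$T_\circ\le\frac{2s(0)}{|\chi|}\Big(a(0)+\frac{C_1s(0)}{|\chi|}\Big),$$
*and both thickness and coverage tend to zero as $t\uparrow T_\circ$.*

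*(b) If $\chi=0$, then $T_\circ=\infty$ and*
$$\operatorname{cvg}(t)=O\big(t^{-(n-1+\nu K_1\tau_1^2/C_1)/4}\big).$$
*This order is exact when $k=0$.*

*(c) If $\chi>0$, then $T_\circ=\infty$, $s(t)\asymp t^{1/3}$, and $\operatorname{cvg}(t)\to\mathbb P(Y\in\mathcal P)$, where*
$$\mathcal P=\Big\{r_\circ\mathbf 1+y_0e_\circ+\textstyle\sum_jy_je_j:\ y_0+\tfrac{\psi_*}2(y_1-\beta_*y_0)^2\le0\Big\}.$$
*The two parameters are determined by*
$$\psi_*=\frac{\chi}{C_1+\nu K_1\tau_1^2},\qquad \frac{\beta_*(1+\beta_*^2)}{4+2\beta_*^2}=\tau_1+\frac1{\tau_1}.$$

**Remark 2.** The factor $\alpha(1-\alpha)$ in $\nu$ is the variance of the violation indicator. It enters the set through the external threshold. If it were absent, (4) and (5) would make the thickness decrease in every problem.

**Remark 3.** The step sizes in the theorems of Anonymous (2026) satisfy $\kappa\eta^2T\to0$ over a horizon of $T$ rounds, so they stop short of this time scale. Our results concern a small step size that is kept fixed, as one does to remain responsive to distribution shift.

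## 5 Gaussian Examples

This section evaluates the formulas and contains no simulations. Let $Y\sim N(\bar y,\Lambda)$, $\alpha<1/2$ and $x_\alpha=\Phi^{-1}(1-\alpha)$. Suppose that the minimizer $z_\circ$ of $\bar y^\top z+x_\alpha\sqrt{z^\top\Lambda z}$ is interior, and put $\varsigma^2=e_\circ^\top\Lambda e_\circ$. Then
$$b(e,r)=\Big(\frac{\Lambda ee^\top}{e^\top\Lambda e}-\mathrm{Id}\Big)(r\mathbf 1-\bar y),\qquad r_\circ\mathbf 1-\bar y=\frac{x_\alpha}{\varsigma}\Lambda e_\circ .$$
Differentiating gives
$$K=\frac{x_\alpha}\varsigma\Big(\Lambda-\frac{\Lambda e_\circ e_\circ^\top\Lambda}{\varsigma^2}\Big),\qquad k=\frac{\Lambda e_\circ}{\varsigma^2}-c=\frac{(z_\circ^\top\bar y)\mathbf 1-\bar y}{x_\alpha\varsigma}.$$
So Assumption 2 holds, $C_\circ$ is a multiple of $K$, and
$$\chi=\frac{\nu n|z_\circ|}{x_\alpha\varsigma}\Big(\frac{\mathbf 1^\top\bar y}n-z_\circ^\top\bar y\Big).\tag{6}$$

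Start from the oracle ellipsoid $\Sigma_0=x_\alpha^2\Lambda$. Assumption 3 holds whenever $\mathbf 1$ and $\bar y$ lie in a two-dimensional invariant subspace of $\Lambda$, since that subspace then contains $e_\circ$, $\tau$, $k$ and $\ell(0)$. This covers all planar problems and equicorrelated noise with any mean. It also covers one-factor models with equal residual variances whose means are affine in the loadings.

**Result 1.** In these models, (6) shows that limiting coverage is positive exactly when the optimal portfolio has a smaller expected loss than $\mathbf 1/n$. If it accepts a larger expected loss in exchange for lower variance, coverage vanishes in finite time. With equal means, coverage decays with the exact exponent in Theorem 4(b).

**Result 2.** For $\Lambda=\mathrm{Id}$ we have $k=-\tau$ and $\chi=\nu|\tau|^2$. As $\tau\to0$ through nonzero values, $\psi_*\sim\nu\tau_1^2/\vartheta$ and $\beta_*\sim2/\tau_1$. The region $\mathcal P$ becomes the slab $-\vartheta/(2\nu)\le y_0\le0$, so the limiting coverage tends to
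$$1-\alpha-\Phi\big(x_\alpha-\vartheta/(2\nu)\big).$$
For $\alpha=0.1$ and no smoothing, this is about $0.28$ in every dimension. The initial coverage is about $0.56$ for $n=2$ and $0.002$ for $n=10$. Coverage can therefore end lower or higher than it started. At $\tau=0$ its limit is zero, so the limit is discontinuous in the outcome law.

## 6 Conclusion

The prediction set of OCRC keeps moving after its decision and certificate have converged. Where we can solve the flow, its eventual coverage is determined by the training noise and the geometry of the decision problem. Initializing at the oracle set does not preserve that set's coverage.

Three cases remain open: the classification without Assumption 3 for $n\ge3$, the motion after a finite-time collapse, and parameters shared across covariate values.

## 7 AI Use Statement

This paper, including its proofs, was produced by an AI system. No numerical experiments were run.

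## A Proofs

Throughout, $M$ denotes a finite constant that may change from line to line.

### A.1 Proof of Lemma 1

Put $\Theta=[\mu-r_*\mathbf 1,\ L]$, so that $A=\Theta\Theta^\top$. Let $u=L^\top e/s$ and $v=L^{-1}g$, and extend them to $\hat u=(1,u)$ and $\hat v=(0,v)$. Then $|u|=1$, $u\perp v$, $\Theta\hat u=\rho c$ and $\Theta\hat v=g$.

Since $S\Sigma^{-1}g=g$, the vector $\omega$ differs from $s\Sigma^{-1}g$ by a multiple of $e$. Also $e^\top L\,du=s\,u^\top du=0$. Hence $\omega^\top L\,du=s\,v^\top du$.

Differentiate $\Theta\hat u=\rho c$ and $L^\top e=su$, and pair the results with $\omega$ and $v$ respectively:
$$\omega^\top d\Theta\,\hat u=-g_0\,d\rho-s\,v^\top du,\qquad e^\top d\Theta\,\hat v=s\,v^\top du-g^\top de .$$
The sum is $-(g^\top de+g_0d\rho)$. So the gradient step is
$$\Delta\Theta=\eta(\omega\hat u^\top+e\hat v^\top).$$
Expanding $\Theta\Theta^\top$, with $|\hat u|^2=2$ and $|v|^2=g^\top S^{-1}g$, gives (2). ∎

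### A.2 Proof of Theorem 1

**Step 1: a chart.** Put $R=S/s$, so that $g=R\omega$. Bars denote quantities at a point $\bar\Sigma$ of $\mathcal M$. Introduce coordinates $(\bar\Sigma,x)$ by
$$\mu=r_*\mathbf 1-\bar m+x,\qquad \Sigma=\bar\Sigma+[x\bar m^\top+e_*(\bar Rx)^\top]_{\rm s}.\tag{7}$$
By A.1, a step from $\mathcal M$ changes $x$ by $\eta\omega$ and leaves $\bar\Sigma$ unchanged, to first order.

Write $x=x_0e_*+x_\perp$ and $\zeta=2(x_0\tau-x_\perp)$. Dropping bars in the coefficients, the first variations in $x$ are
$$\begin{gathered}\delta\rho=2x_0,\qquad \delta e=R^{-1}\zeta-x_\perp/s,\qquad \delta m=x+\zeta,\\ \delta s=x_0+\ell^\top\delta e,\qquad \delta S=[e_*(Rx)^\top-\zeta m^\top]_{\rm s}.\end{gathered}\tag{8}$$
To verify this, substitute into the linearizations of $\mu+m=r_*\mathbf 1+\rho c$, $\Sigma e=sm$, $s=e^\top m$ and $S=\Sigma-mm^\top$. These have a unique solution with $\delta e\perp e_*$.

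In particular, $\delta e=\lambda\,\delta\rho-(2R^{-1}+s^{-1}\mathrm{Id})x_\perp$. So $x\mapsto(\delta e,\delta\rho)$ is invertible, and (7) is a chart near any compact part of $\mathcal M$. On $\mathcal M$ we have $\omega=\omega_0e_*+w$, with $w=R^{-1}g$ and $\omega_0=-g_0-\tau^\top w$. This gives (3).

**Step 2: averaging.** Let $\mathbf x=(x,q-q_*)$ and $\xi=(\omega,\pi)$, and express $\mathcal A,\mathcal N,\Gamma$ in these coordinates. Fix a compact $\mathcal K\subset\mathcal O$. Stop the process when $\bar\Sigma\notin\mathcal K$, when $|\mathbf x|>\eta^{0.45}$, or after $T/\eta^2$ rounds.

We have $|\xi|\le M(1+|Y|)$. Conditioning each outcome on $|Y|\le\eta^{-0.01}$ changes the path with probability $o(1)$, and changes the moments below by $O(\eta^{10})$. We do so and suppress these errors. Each step then stays in the chart, and $q$ stays positive.

By Assumption 1, the conditional moments satisfy
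$$\mathbb E_i\xi=\mathcal A\mathbf x+O(|\mathbf x|^2),\qquad \mathbb E_i\xi\xi^\top=\mathcal N+O(|\mathbf x|).$$
The next value of $(\mu,\Sigma)$ is a smooth function of its present value and of $\eta\omega$. Step 1 and Taylor's formula give $\Delta x=\eta\omega+\Delta\bar m$ and
$$\Delta\bar\Sigma=\eta B_1[x,\omega]+\eta^2B_2[\omega,\omega]+\eta B_3\omega+O(\eta^2|x||\omega|^2+\eta^3|\omega|^3).\tag{9}$$
Here $B_1,B_2$ are bilinear maps that depend smoothly on $\bar\Sigma$, and $B_3=O(|x|^2)$ is predictable.

For a smooth symmetric matrix $Q(\bar\Sigma)$, solve $\mathcal A^\top P+P\mathcal A=-Q$ and put $\mathcal V=\mathbf x^\top P\mathbf x$. Since $\operatorname{tr}(P\mathcal N)=\operatorname{tr}(Q\Gamma)$, before stopping we have
$$\mathbb E_i\Delta\mathcal V=-\eta\,\mathbf x^\top Q\mathbf x+\eta^2\operatorname{tr}(Q\Gamma)+O(\eta^{2.3}),\qquad |\Delta\mathcal V|\le M(\eta|\mathbf x||\xi|+\eta^2|\xi|^2).$$

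First take $Q=\mathrm{Id}$, so that $\mathcal V\asymp|\mathbf x|^2$. The binomial formula and Young's inequality give
$$\mathbb E_i\mathcal V_{i+1}^{30}\le(1-\eta/M)\mathcal V_i^{30}+M\eta^{31}.$$
Thus $\mathbb E[\mathcal V_i^{30};\text{ not stopped before }i]\le M\eta^{30}$. By Markov's inequality and a union bound, the condition on $|\mathbf x|$ stops the process with probability $O(\eta)$.

Call a sequence *negligible* if its partial sums up to stopping tend to zero uniformly in probability. Terms of size $O(\eta^{2.3})$ are negligible. So are martingale differences with variance $O(\eta^{2.9})$, by Doob's inequality. The sequence $\Delta\mathcal V$ is negligible because it telescopes. Hence $\eta\,\mathbf x^\top Q\mathbf x-\eta^2\operatorname{tr}(Q\Gamma)$ is negligible for every $Q$.

For a bilinear expression in $(x,\omega)$, let $\langle\cdot\rangle$ denote its mean when $\mathbf x$ has covariance $\Gamma$ and $\omega$ is replaced by the $x$-part of $\mathcal A\mathbf x$. Up to negligible terms, (9) equals $\eta^2$ times
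$$\langle B_1[x,\omega]\rangle+\mathbb EB_2[\omega,\omega].$$
This is a smooth vector field on $\mathcal O$. Choose $\mathcal K$ to be a neighborhood of its trajectory on $[0,T]$. Gronwall's inequality then proves the stated convergence.

**Step 3: identifying the field.** The equation defining $\Gamma$ gives
$$[\langle x\omega^\top\rangle]_{\rm s}=-\mathbb E\omega\omega^\top .\tag{10}$$
By (7), $A=\bar A+[e_*(\bar Rx)^\top]_{\rm s}+xx^\top$, where $\bar A=\bar S+2\bar m\bar m^\top$. Take increments and compare with (2).

The term $\Delta(xx^\top)$ telescopes, and $(\Delta\bar R)x_{i+1}$ is negligible by (9). The term $\eta[e_*(\bar R\omega)^\top]_{\rm s}$ appears on both sides and cancels. Dropping bars and stars, Step 2 yields
$$\dot A+[e(R\dot m)^\top]_{\rm s}=\big[\langle\rho\omega\rangle c^\top+\langle\delta e\,g^\top\rangle+e\langle\delta R\,\omega\rangle^\top\big]_{\rm s}+2\mathbb E\omega\omega^\top+\operatorname{tr}(S^{-1}C)\,ee^\top.\tag{11}$$

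At the point considered, use an eigenbasis $e_j$ of $S$ on $e^\perp$, with eigenvalues $S_j$. Recall that $h=\langle\rho g\rangle$. Equations (8) and (10) give
$$Z_j:=\langle\zeta_jw_j\rangle=\frac{s^2C_{jj}}{S_j^2}+\frac{s\,\tau_jh_j}{S_j},\qquad \langle\delta e_j\,g_j\rangle=Z_j+\frac{C_{jj}}{2S_j}.$$
Also $\langle\rho\omega_0\rangle=-\mathbb E\omega_0^2$. Differentiating $e^\top R=0$ gives $e^\top\delta R\,\omega=-\delta e^\top g$. Since $e^\top Ae=2s^2$, the diagonal entries of (11) are
$$\frac d{dt}(4s^2)=-4\sum_jZ_j,\qquad \dot A_{jj}=\frac{C_{jj}}{S_j}+4Z_j .\tag{12}$$
As $a=4s^2+\sum_jA_{jj}$, this proves (4). ∎

**The shear equation.** For later use, suppose that $\ell=\ell_1e_1$. The $(e_1,e)$ entry of (11), simplified by (10), is
$$\frac d{dt}(2s\ell_1)+\frac{S_1}s\dot\ell_1=\langle\zeta_1\omega_0\rangle+\langle(\delta R\,\omega)_1\rangle .$$
By (8),
$$s(\delta R\,\omega)_1=\frac{S_1}sx_1\omega_0-\zeta_1(s\omega_0+\ell_1w_1)-\ell_1\zeta^\top w-(x_0+\ell_1\delta e_1)g_1 .$$
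We have $\langle x_0g_1\rangle=h_1/2$, and (10) gives $(S_1/s)\langle x_1\omega_0\rangle=-\mathbb E g_1\omega_0-h_1/2$. Using also $2s\dot s=-\sum_jZ_j$, we obtain
$$(S_1+2s^2)\dot\ell_1=-\frac{\ell_1}2\Big(\frac{C_{11}}{S_1}+4Z_1\Big)-h_1+\mathbb E\,g_1(g_0+\lambda^\top g).\tag{13}$$

### A.3 Proof of Theorem 2

Since $S\preceq a\,\mathrm{Id}$, (4) gives $\dot a\ge\operatorname{tr}C/a$, which integrates to the first claim. If $T_*=\infty$, the trajectory is therefore unbounded. If $T_*<\infty$, it leaves every compact set by maximality.

If $\tau=0$, then
$$\frac d{dt}\log s=-\tfrac12\operatorname{tr}(S^{-2}C)\le-\frac{\dot a}{2a}.$$
So $s\le s(0)\{a/a(0)\}^{-1/2}$. By (1), coverage is at most $2\bar fs$.

Under exchangeability, $C$ is a multiple of the identity on $\mathbf 1^\perp$. Chebyshev's sum inequality gives $\operatorname{tr}S^{-2}\operatorname{tr}S\ge(n-1)\operatorname{tr}S^{-1}$. This multiplies the exponent by $n-1$. ∎

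### A.4 Proof of Theorem 3

**Equilibria.** Put $\varepsilon=1/\kappa$ and $\hat q=\kappa q$. For a polynomial $p$, let $f_p(z,w)$ be the density of $Y^\top z$ at $w$ times $\mathbb E[p(Y)\mid Y^\top z=w]$. It is smooth with bounded derivatives. If $X$ has distribution function $H$, then
$$\kappa\,\mathbb E[I\,p(Y)]=\mathbb E\int_0^{\hat q}f_p\big(z,r+\varepsilon(\sigma_0X+v)\big)\,dv .$$
The equilibrium equations, with the last divided by $\gamma_0\kappa$, therefore extend smoothly to $\varepsilon=0$. There they read
$$|z|\,\hat qf_1(z,r)\,b(e,r)=0,\qquad \hat qf_1(z,r)=1,\qquad \mathbb P(Y^\top z>r)=\alpha .$$
At $(e_\circ,r_\circ,\hat q_\circ)$ the Jacobian is invertible. Indeed, the third linearized equation determines $\delta r$, the first then determines $\delta e$, and the second determines $\delta\hat q$. The implicit function theorem gives equilibria that are smooth in $\varepsilon$.

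**Moments.** The derivatives of $\mathbb Eg$ in $e$ and $\rho$ tend to $|z_\circ|K$ and $|z_\circ|k$. Because $b(e_\circ,r_\circ)=0$, both $\partial_q\mathbb Eg$ and $\partial_e\mathbb E\pi$ have finite limits. The change of variables $V=\varepsilon v$ gives
$$C/\kappa\to|z_\circ|^2C_\circ,\qquad \mathbb Egg_0/\kappa\to0,\qquad \mathbb Eg_0^2/\kappa\to|z_\circ|^2\vartheta .$$
Moreover $\mathbb E\pi^2/\kappa^2\to\gamma_0^2\alpha(1-\alpha)$, and the covariances of $\pi$ with $g$ and $g_0$ are $O(\kappa)$.

Use the two blocks of coordinates $\delta e-\lambda\rho$ and $(\rho,\delta q)$. By (3), locally uniformly in $\Sigma$,
$$\mathcal A=\begin{pmatrix}-|z_\circ|GK+o(1)&O(1)\\O(1)&\kappa\mathcal F+O(1)\end{pmatrix},\qquad \mathcal F=f\begin{pmatrix}0&2\\-\gamma_0&-\gamma_0/|z_\circ|\end{pmatrix}.$$
The eigenvalues of $\mathcal A$ are asymptotic to those of the two diagonal blocks. Both $-GK$ and $\mathcal F$ are Hurwitz, so $\mathcal A$ is Hurwitz for large $\kappa$.

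**The covariance.** In the equation for $\Gamma$, divide the first diagonal block by $\kappa$ and the other blocks by $\kappa^2$. The resulting linear system for $\Gamma/\kappa$ converges to an invertible triangular system. Its solution $\hat\Gamma$ is block diagonal, and the second block satisfies
$$\mathcal F\hat\Gamma_{22}+\hat\Gamma_{22}\mathcal F^\top+\operatorname{diag}\big(0,\gamma_0^2\alpha(1-\alpha)\big)=0 .$$
Hence $\hat\Gamma_{22}=|z_\circ|\nu\operatorname{diag}(1,\gamma_0/2)$. It follows that $h/\kappa\to|z_\circ|^2\nu(k+K\lambda)$, which is (5).

The vector field is linear in $\langle x\omega^\top\rangle$ and $\mathbb E\omega\omega^\top$. The entries $\langle xw^\top\rangle/\kappa$ converge, because they involve only $\Gamma/\kappa$ and the Jacobian of $\mathbb Eg$. The remaining entries converge by (10). All limits are smooth in $\Sigma$. None involves the last diagonal entry of $\hat\Gamma$, which is the only one that depends on $\gamma_0$. ∎

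### A.5 Proof of Theorem 4

The limit field commutes with the reflections $e_j\mapsto-e_j$ for $j\ge2$. By uniqueness, $S$ stays diagonal and $\ell$ stays parallel to $e_1$. From now on $S,C,K,\ell,\tau,k$ denote first components. Put
$$\tilde C=C+\nu K\tau^2,\quad \psi=s/S,\quad D=S+2s^2,\quad a_1=S+2\ell^2+4s^2,$$
$$v=\frac{4s}C(\chi-\tilde C\psi),\quad F=\frac{\nu kS+(\nu K-C)\tau s}C,\quad \varrho=\frac S{2C}\sum_{j\ge2}\frac{C_j}{S_j^2},\quad \epsilon=8\varrho s^2 .$$
For $n=2$ we have $\varrho=\epsilon=0$.

Use the clock $du=C\,dt/S$, started at $u=a_1(0)$, and let primes denote $d/du$. Equations (5), (12) and (13) become
$$(4s^2)'=v-\epsilon,\qquad (S+2\ell^2)'=1-v,\qquad D\ell'=-\tfrac12\ell(1-v)-F,\tag{14}$$
$$\dot S_j=C_j/S_j+4C_js^2/S_j^2\qquad(j\ge2).\tag{15}$$
It follows that $a_1'=1-\epsilon$ and
$$DS'=(D+2\ell^2)(1-v)+4\ell F,\qquad a_1/2\le D+2\ell^2\le a_1\le u .\tag{16}$$
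Since $S\le u$, we also have $u^2\ge a_1(0)^2+2Ct$.

**A lower bound on $S$.** For sufficiently small $S$,
$$1-v=1+\tfrac{4S}C(\tilde C\psi^2-\chi\psi)\ge\tfrac12+2s^2/S .$$
As $|F|\le M(S+s)$, this gives $2|F|\le M_1\sqrt S\,(1-v)$ for a constant $M_1$. If also $|\ell|\ge M_1\sqrt S$, then $\ell\ell'\le0$ by (14), and so $S'>0$. Therefore
$$\min\{S,\ (S+2\ell^2)/(1+2M_1^2)\}$$
increases whenever it is small. Hence $S\ge S_{\min}>0$ and $u\le M(1+t)$.

The flow can thus end only through $s$ approaching zero. If $\chi\ge0$, then $\dot s\ge-Ms$, so $T_\circ=\infty$.

**Part (a).** Here $s'\le-|\chi|/(2C)$, so $u\le a_1(0)+2Cs(0)/|\chi|$. Combining this with $u^2\ge a_1(0)^2+2Ct$ gives the bound on $T_\circ$. The decreasing function $s$ must tend to zero, and coverage is $O(s)$.

**Part (b).** Now $s$ decreases, and (15) gives $S_j^2=2C_jt+O(\sqrt t)$ for $j\ge2$. Therefore
$$\log s=-\frac{\tilde C}{2C}\int\frac{du}S-\frac{n-2}4\log t+O(1).$$
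The upper bound follows from $S\le u$ and $u^2\ge2Ct$.

Suppose that $k=0$. Since $v\le0$, (14) gives $|\ell|'\le|F|/D\le M|s'|$, so $\ell$ is bounded. Also $\int|v|\,du\le4s(0)^2$, so $S=u+O(1)$ and $u^2\sim2Ct$. The order of $s$ is therefore exact. All eigenvalues of the central section diverge, so (1) and dominated convergence give $\operatorname{cvg}\sim2fs$.

**Part (c).** Write $v=c_1s(\psi_*-\psi)$ with $c_1=4\tilde C/C$. Then
$$s'=\tfrac{c_1}8(\psi_*-\psi)-\varrho s .\tag{17}$$

*Step 1: $\varrho\to0$.* By (15), $\varrho\le MS/(1+t)$, and so $\int\varrho\,du=O(\log u)$.

If $S\ge\sqrt u/\psi_*$, then $v\ge0$ and $|F|\le MS$, so (16) gives $S'\le M\sqrt u$. Fix $\delta>0$. For large $u$, the inequality $S\ge\delta u$ thus forces $S\ge\delta u/2$ on a preceding interval of length $\delta\sqrt u/M$. In that case $Ct=\int S\,du\ge\delta^2u^{3/2}/M$. Otherwise $S/t\le M\delta$. So $S/t\to0$, and $\varrho\to0$.

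By (17) and $S\ge S_{\min}$, we have $s\ge s_{\min}>0$. Since $a_1'\ge1-2\varrho a_1$, we also have $a_1\to\infty$.

*Step 2: $s\to\infty$.* Let $v_0=\min\{\frac12,\frac12c_1\psi_*s_{\min}\}$ and
$$\hat S(s)=\frac{s^2}{\psi_*s-v_0/c_1},\qquad \mathcal W=4s^2+\min\{S,\hat S(s)\}.$$
For $s\ge s_{\min}$ we have $\hat S\le2s/\psi_*$ and $0\le d\hat S/ds\le1/\psi_*$. Moreover $v\le v_0$ exactly when $S\le\hat S$.

Where $S\ge\hat S$, (14) gives $(4s^2+\hat S)'\ge v_0-M\epsilon$.

Where $S\le\hat S$, we have $|F|\le Ms$. If also $4s^2\le c_2a_1$ for a small constant $c_2>0$, then $4|\ell F|\le(D+2\ell^2)/4$. Then (16) gives $S'\ge\frac34-v$, and so $(4s^2+S)'\ge\frac34-\epsilon$.

Together these show that, almost everywhere,
$$\mathcal W'\ge v_0-M\epsilon\quad\text{whenever}\quad\mathcal W\le c_2a_1 .\tag{18}$$
Since $\epsilon\le2\varrho\mathcal W$, $\varrho\to0$ and $a_1\to\infty$, it follows that $\mathcal W\to\infty$. Hence $s\to\infty$.

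*Step 3: $\psi\to\psi_*$.* We have $\frac d{dt}s^2\le\psi(\chi-\tilde C\psi)\le M$. So for $j\ge2$, (15) gives $S_j^3\ge12C_j\int s^2dt\gtrsim s^4$. In particular $s/S_j\to0$.

Fix $\xi>0$ with $\xi\ne\psi_*$, and consider late times at which $\psi=\xi$. At such times $\varrho s\to0$, $|v|\asymp s$ and $|\ell F|=O(s\sqrt{a_1})$. By (16) and (17), $s'$ has the sign of $\psi_*-\xi$ and $S'$ has the opposite sign. Thus $\psi$ can cross $\xi$ only toward $\psi_*$.

It cannot remain above some $\xi>\psi_*$, because then $s'\le-1/M$ forever. It cannot remain below some $\xi<\psi_*$, because then $(\log s)'\ge1/(M\sqrt u)-\varrho$, which contradicts $s\le\sqrt u$. So $\psi\to\psi_*$.

*Step 4: rates.* Now $S=O(\sqrt u)$ and $t=O(u^{3/2})$. By (15), $S_j^3\le M(1+tS_j+tu)$, so $S_j=O(u^{5/6})$. Consequently
$$\int\epsilon\,du\le\sum_{j\ge2}S_j=o(u),\qquad a_1\sim u .$$
Integrating (18) from the last time at which $\mathcal W\ge c_2a_1$, or from the start if there is none, gives $\mathcal W\gtrsim u$. Hence
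$$s\asymp S\asymp\sqrt u\asymp t^{1/3}.$$
Then $S_j\gtrsim u^{5/6}$ for $j\ge2$, and $\epsilon\to0$.

*Step 5: the axis.* The ratio $\beta=\ell/s$ is bounded, and $u/s^2=4+2\beta^2+o(1)$. Substituting $\psi_*=-\nu\tau k/\tilde C$ gives $F/s\to-(\tau+1/\tau)$.

By (14), the cubic $\mathcal I=\ell(a_1-2s^2-\frac23\ell^2)$ satisfies
$$\mathcal I'=\tfrac12\ell(1-\epsilon)-F .$$
Put $\hat{\mathcal I}=\mathcal I/u^{3/2}$. Then
$$\hat{\mathcal I}=\iota(\beta)+o(1),\qquad \iota(\beta)=\frac{2\beta+\frac43\beta^3}{(4+2\beta^2)^{3/2}},$$
$$u\,\hat{\mathcal I}'=\frac1{\sqrt{4+2\beta^2}}\Big\{\tau+\frac1\tau-\frac{\beta(1+\beta^2)}{4+2\beta^2}\Big\}+o(1).$$
The function $\iota$ has derivative $8(1+\beta^2)(4+2\beta^2)^{-5/2}>0$. The expression in braces is strictly decreasing in $\beta$ and has the unique zero $\beta_*$.

Outside any neighborhood of $\iota(\beta_*)$, the quantity $\hat{\mathcal I}$ therefore eventually moves toward $\iota(\beta_*)$ at speed at least $1/(Mu)$. Since $\int du/u=\infty$, we conclude that $\beta\to\beta_*$.

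Finally, multiplying the inequality in (1) by $s/2$ describes the set as
$$y_0+\frac{y_0^2}{2s}+\frac\psi2(y_1-\beta y_0)^2+\sum_{j\ge2}\frac s{2S_j}y_j^2\le0 .$$
The left side converges pointwise to the function defining $\mathcal P$. The boundary of $\mathcal P$ has probability zero, so bounded convergence gives $\operatorname{cvg}(t)\to\mathbb P(Y\in\mathcal P)$. ∎
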